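# Optimal Estimation of Treatment Effects along an Unknown Index in Semi-supervised and High Dimensional Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects are often studied along a linear index of the covariates, such as a risk score. The index must be estimated, and it rarely captures all the dependence of the outcome on the covariates. We determine, up to constant factors, the minimax rates for (a) the average effect in a subgroup defined by the population index and (b) the effect at a given value of that index. Suppose there are $n$ labeled observations, $p$ covariates, and enough unlabeled data to estimate the propensity score at the root-$n$ rate. If the effect curve has $d\ge2$ derivatives and two conditional moments are Lipschitz, the rates are $n^{-1/2}+h^{d+1}$ and $h^d$, where
$$nh^{2d+1}=(1+p/n)^{1/h^2}.$$
Hence the subgroup effect is root-$n$ estimable exactly when $p=O(n^{d/(d+1)}\log n)$. Both effects are consistently estimable exactly when $p\le n^{1+o(1)}$, which includes dimensions where the index itself cannot be learned. For an index with $q\le p^\nu$ nonzero entries, $\nu<1/2$, the root-$n$ threshold is $q\log p=O(n^{(2d+1)/(4d+4)})$, so the customary condition $q\log p=o(n^{1/2})$ is not sufficient. We also find the rates when the Lipschitz conditions are dropped. Our estimators run in polynomial time and allow any well-conditioned sub-Gaussian design satisfying our conditions on the index, given order $p\log^2n$ covariate records. The lower bounds hold with unlimited unlabeled data. They also yield the minimax rate for the link function of the Gaussian single index model in every dimension.

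## 1. Introduction

In a semi-supervised (SS) study, treatments and covariates are recorded for a large cohort and outcomes for only a small part of it. When covariates are numerous, a common device is to reduce them to a linear index and smooth the outcome against it. Chakrabortty and Dai (2022) use this device in their SS theory of treatment effects. They deliberately allow the reduction to be *insufficient*: the outcome may depend on the covariates in ways that the index misses. The resulting curve is meaningful without any outcome model. It is also what investigators seek when they stratify a study by predicted risk or predicted benefit.

Theorem 4.1 of that paper bounds the error of kernel smoothing on a fitted index. Besides the usual terms, the bound contains $\alpha_n+\alpha_n^2/h^2$, where $h$ is the bandwidth and $\alpha_n$ is the $\ell_1$ error of the index. This leaves open how much of the cost belongs to the method and how much to the problem. We answer that question for the curve and for its subgroup averages.

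### 1.1. Problem setup

The labeled data are $n$ independent copies of $(Y,T,X)$, where $T\in\{0,1\}$, $X\in\mathbb R^p$, and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)$. The unlabeled data are $N\ge0$ further copies of $(T,X)$. Let $\pi(X)=E(T\mid X)$ and
$$U_1=\frac{TY}{\pi(X)},\qquad U_0=\frac{(1-T)Y}{1-\pi(X)},\qquad V=U_1-U_0 .$$

**Causal parameters of interest.** Fix $U\in\{U_1,U_0,V\}$ and define
$$\Sigma=E(XX^\top),\qquad \beta=\Sigma^{-1}E(XU),\qquad S=\beta^\top X .$$
The index $S$ is the best linear predictor of $Y(1)$, of $Y(0)$, or of their difference. The first choice is the least squares index of Chakrabortty and Dai (2022). We study
$$\mu=E\{Y(1)-Y(0)\mid S\le0\},\qquad \tau=E\{Y(1)-Y(0)\mid S=0\}.$$
The estimators apply equally at any other fixed cutoff. With $F_W(s)=E\{W\,I(S\le s)\}$, the assumptions below give $\mu=F_V(0)/F_1(0)$ and $\tau=F_V'(0)/F_1'(0)$.

**Basic assumptions.** Fix an integer $d\ge2$ and a constant $L$.

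**Assumption 1.1.** We have $T\perp\{Y(0),Y(1)\}\mid X$ and $|Y(t)|\le1$. A function $\hat\pi$, fitted on separate records and treated as fixed, is available. Both $\pi$ and $\hat\pi$ lie in $[1/L,1-1/L]$, and $s_N:=\|\hat\pi(X)-\pi(X)\|_2\le Ln^{-1/2}$.

This accuracy is what Chakrabortty and Dai (2022, Corollary 2.1) obtain from unlabeled data. In a randomized experiment $s_N=0$.

**Assumption 1.2.** For all unit vectors $v$:

1. $L^{-1}I\preceq\Sigma\preceq LI$ and $E\exp\{(v^\top X)^2/L^2\}\le2$.
2. $S$ has a density $f\le L$ with $f(0)\ge1/L$, and $f(s)E\{(v^\top X)^2\mid S=s\}\le L$ for all $s$.
3. For $W\in\{1,V\}$, the first $d+1$ derivatives of $F_W$ are bounded by $L$ on $[-1/L,1/L]$.

Let $\mathcal P_0$ be the class satisfying these assumptions in which $\beta$ has at most $q$ nonzero entries. For $i=1,2$, let $\mathcal P_i$ be the subclass in which
$$\chi_k(s)=f(s)\,E\{W(v^\top X)^k\mid S=s\}$$
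is $L$-Lipschitz on $[-1/L,1/L]$ for $1\le k\le i$, $W\in\{1,V\}$ and all unit $v$. Thus $\mathcal P_2\subset\mathcal P_1\subset\mathcal P_0$, and none of these classes requires the reduction to be sufficient. The condition defining $\mathcal P_1$ is the Euclidean counterpart of Assumption 4.3(iii) in Chakrabortty and Dai (2022).

We consider two regimes.

- **Dense:** $q=p\ge2$. Put $\rho^2=\sqrt p/n$.
- **Sparse:** $2\le q\le p^\nu$ for a fixed $\nu<1/2$, and $p\to\infty$. Put $\rho^2=q\log p/n$.

### 1.2. Related literature

**Generated covariates.** Mammen, Rothe and Schienle (2012), Hahn and Ridder (2013), and Escanciano, Jacho-Chávez and Lewbel (2014) derive expansions for estimators that use a fitted regressor. Chakrabortty and Dai (2022) treat high dimensional indices with inverse probability weights. Cattaneo, Jansson and Ma (2019) correct the bias of two-step estimators when $p$ is of order $n^{1/2}$. These works analyze particular estimators. We know of no matching minimax theory.

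**Treatment effects along a score.** Abadie, Chingos and West (2018) document the bias from stratifying on a fitted score. Chernozhukov et al. (2025) make inference conditional on the fitted score, so their target depends on the training sample. Our targets are population quantities. For the overall average effect with a fitted logistic propensity score, Su et al. (2023) reach $p$ near $n^{2/3}$.

**Functionals and deconvolution.** Unbiased estimation of Taylor terms has a long history (Nemirovski, 2000; Robins et al., 2008). Koltchinskii and Zhilova (2021) obtain the rate $n^{-1/2}+(p/n)^{a/2}$ for a *known* functional with $a$ derivatives of a Gaussian mean. Here the function $b\mapsto E\{V I(b^\top X\le0)\}$ is unknown, and we assume high order smoothness only in the cutoff, at the true index.

The closest result on the curve is by Sawaya, Uematsu and Imaizumi (2024). They estimate the link of a correctly specified single index model by deconvolution (Fan and Truong, 1993), with Gaussian covariates and $p$ proportional to $n$. Kong and Valiant (2018) show that explained variance can be estimated when the regression vector cannot.

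### 1.3. Our contributions

(I) We find the minimax rates for $\mu$ and $\tau$ over all three classes in both regimes, with no logarithmic gap (Theorem 5.1). This gives necessary and sufficient conditions for consistency, for root-$n$ estimation, and for estimating the curve as well as if the index were known (Table 1).

(II) We construct estimators that attain these rates. In the dense regime they correct the index error to an order that grows with $n$. Below the root-$n$ threshold, the dense subgroup estimator is asymptotically normal (Corollary 2.1).

(III) We separate the cost of dimension from the cost of insufficiency. In the dense regime, $\mathcal P_2$ is no harder than a correctly specified single index model with a known Gaussian design (Corollary 5.1). Without the Lipschitz conditions, the known-index rate for $\tau$ is unattainable even with two covariates.

### 1.4. Organization of the rest of the article

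Sections 2 and 3 introduce the estimators under high-level conditions on a first stage, which Section 4 verifies. Section 5 establishes optimality, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. SS estimation for a dense index

**Notations.** Constants $c,C>0$ depend only on $(d,L,\nu)$ and may change between lines. Throughout, $n$ is large and stochastic orders are uniform over the class in question. We write $\|\cdot\|$ for Euclidean and operator norms, $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms, and $\|\cdot\|_r$ for $L_r$ norms. Put $\theta=\min(p/n,1)$.

Replacing $\pi$ by $\hat\pi$ in $U$ and in $W\in\{1,V\}$ gives $\hat U$ and $\hat W$. The labeled data are split into four equal folds, and $E_n$ averages over the fourth.

### 2.1. Smoothing

Let $K$ be an even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Then $\int K=1$ and all higher moments of $K$ vanish. For a bandwidth $h$, define
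$$G_0(s)=\int_{-\infty}^{-s/h}K(t)\,dt,\qquad G_1(s)=K(s/h).$$
Fix $j\in\{0,1\}$ and $W\in\{1,V\}$. Write $G=G_j$ and
$$\Psi(b)=E\{WG(b^\top X)\},\qquad \gamma=\nabla\Psi(\beta),\qquad H=\nabla^2\Psi(\beta).$$
Taylor's theorem and the global boundedness of $F_W$ and $F_W'$ give
$$\Psi(\beta)=h^j\int K(t)F_W^{(j)}(-ht)\,dt=h^jF_W^{(j)}(0)+O(h^{d+1}).\tag{2.1}$$

It therefore suffices to estimate $\Psi(\beta)$. Given an estimator $\hat\Psi$, we divide $h^{-j}\hat\Psi$ for $W=V$ by its value for $W=1$, truncating the denominator below at a small constant. This defines $\hat\mu$ for $j=0$ and $\hat\tau$ for $j=1$. Both population denominators are bounded away from zero by Assumption 1.2.

### 2.2. A family of SS estimators

The first stage supplies a pilot $b_0$ and $M$ nearly unbiased estimates $B_1,\ldots,B_M$ of $\beta$, with average $\bar B$.

**Assumption 2.1.** The first stage is independent of the fourth fold. With probability tending to one, the pilot satisfies the following.

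1. $\|b_0-\beta\|^2\le C(\theta+n^{-1}\log n)$.
2. Given $b_0$, the $B_l$ are independent and identically distributed with mean $b$ and covariance $M\Gamma$, where $\|b-\beta\|\le Cn^{-1/2}$ and $\|\Gamma\|\le C/n$.

For a large constant $A$, let $D=\lceil A\{\theta/h^2+\log(1/h)\}\rceil$ and $M=2D$. Define
$$\hat G(x)=\sum_{k=0}^D\frac{G^{(k)}(b_0^\top x)}{k!}\binom Mk^{-1}\sum_{|I|=k}\ \prod_{l\in I}(B_l-b_0)^\top x,\qquad \hat\Psi=E_n\{\hat W\hat G(X)\},\tag{2.2}$$
where $I$ ranges over subsets of $\{1,\ldots,M\}$. The inner sums are elementary symmetric polynomials, so they can all be computed in $O(MD)$ operations.

**Theorem 2.1.** *Consider $\mathcal P_0$ in the dense regime under Assumption 2.1. Suppose $n^{-1/5}\le h\le1/2$ and $\sqrt p/(nh^2)\le c$. Then, with $\Lambda=(1+p/n)^{C/h^2}$,*
$$\begin{aligned}\hat\Psi-h^jF_W^{(j)}(0)={}&(E_n-E)\{WG(S)\}+\gamma^\top(\bar B-\beta)\\&+O_p\big\{h^{d+1}+(h\Lambda/n)^{1/2}+\rho^2\|H\|+s_Nh^{j/2}\big\}.\end{aligned}$$

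**Remark 2.1 (The price of the index).** The index error, of size $(p/n)^{1/2}$, does not appear as a bias. Its main effect is the variance inflation $\Lambda$. For $p\le n$, $\log\Lambda$ has order $p/(nh^2)$. This is also the price of deconvolving Gaussian measurement error of variance $p/n$, although nothing here is assumed Gaussian.

**Corollary 2.1.** *Use the first stage of Section 4, and average $\hat\Psi$ over the four cyclic rotations of the folds. Suppose $s_N=o(n^{-1/2})$. Consider either $\mathcal P_2$ with $p=o(n^{d/(d+1)}\log n)$, or $\mathcal P_0$ with $p=o(n^{d/(d+1)})$. If $hn^{1/(2d+2)}\to0$ sufficiently slowly, then*
$$\hat\mu-\mu=n^{-1}\sum_{i=1}^n\zeta_i+o_p(n^{-1/2}),\qquad \zeta=\frac{(V-\mu)I(S\le0)+(\gamma_V-\mu\gamma_1)^\top\Sigma^{-1}X(U-S)}{F_1(0)},$$
*where $\gamma_W$ denotes $\gamma$ for $G_0$ and $W$. If $\operatorname{var}(\zeta)$ is bounded away from zero, then $\{n/\operatorname{var}(\zeta)\}^{1/2}(\hat\mu-\mu)$ converges in law to $N(0,1)$.*

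## 3. SS estimation for a sparse index

In the sparse regime one correction suffices. Take $M=1$ and a pilot satisfying the following condition.

**Assumption 3.1.** With probability tending to one, $\|b_0-\beta\|\le C\rho$ and $|b_0-\beta|_1\le C\sqrt q\,\rho$.

Obtain $\tilde\gamma$ by soft-thresholding each coordinate of $E_n\{\hat WXG'(b_0^\top X)\}$ at $C\{\log p/(nh)\}^{1/2}$. In the spirit of Zhang and Zhang (2014), define
$$\hat\Psi=E_n\{\hat WG(b_0^\top X)\}+\tilde\gamma^\top(\bar B-b_0).\tag{3.1}$$

**Theorem 3.1.** *Consider $\mathcal P_0$ in the sparse regime under Assumptions 2.1 and 3.1. If $n^{-1/5}\le h\le1/2$ and $\rho\le h^{7/4}$, then*
$$\hat\Psi-h^jF_W^{(j)}(0)=O_p\big\{h^{d+1}+n^{-1/2}(h^{j/2}+\|\gamma\|)+\rho^2(h^{-1/2}+\|H\|)\big\}.$$

Neither $\gamma$ nor $\Sigma^{-1}$ needs to be sparse.

## 4. Choice and estimation of the first stage

**Pilot.** Let $\hat\Sigma_0$ be the second moment matrix of the covariates in the first fold and half of the unlabeled data. Let $\hat z_0$ average $X\hat U$ over the first fold. In the dense regime, put $b_0=\hat\Sigma_0^{-1}\hat z_0$ if $p\le n$, and $b_0=0$ otherwise. In the sparse regime, use the Dantzig selector (Candès and Tao, 2007):
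$$b_0\in\arg\min\{|b|_1:\ |\hat\Sigma_0b-\hat z_0|_\infty\le C(\log p/n)^{1/2}\}.$$

**Nearly unbiased estimates.** Let $J=\lceil L^2\log n\rceil$. Split the covariates of the second fold and the remaining unlabeled data into $MJ$ batches of equal size $n_0$, with second moment matrices $\hat\Sigma_{l,t}$. Split the third fold into $M$ equal blocks, and let $\hat z_l$ average $X(\hat U-b_0^\top X)$ over block $l$. Put
$$A_{l,t}=I-\hat\Sigma_{l,t}/L,\qquad \hat\Omega_l=L^{-1}\sum_{t=0}^{J-1}A_{l,t}\cdots A_{l,1},\qquad B_l=b_0+\hat\Omega_l\hat z_l,$$
where the empty product is $I$. Such stochastic Neumann series appear in Agarwal, Bullins and Hazan (2017).

**Proposition 4.1.** *Suppose $M=O(\log n)$ and $n+N\ge Cp\log^2n$ for a sufficiently large $C$. In the sparse regime suppose also that $\rho\le1$. Then Assumption 2.1 holds over $\mathcal P_0$, and so does Assumption 3.1 in the sparse regime.*

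Apart from fitting $\hat\pi$, unlabeled data are thus needed only when $p$ exceeds order $n/\log^2n$.

## 5. Minimax optimality

For a parameter $\vartheta$, let $\mathcal R(\vartheta,\mathcal P)$ be the infimum of those $r$ for which some estimator has $\sup_{\mathcal P}P(|\hat\vartheta-\vartheta|>r)\le1/4$.

In the dense regime, let $h_*$ be the unique positive solution of
$$nh_*^{2d+1}=(1+p/n)^{1/h_*^2}.\tag{5.1}$$
In the sparse regime, let $h_*=\max\{n^{-1/(2d+1)},\rho^{4/(2d+3)}\}$. In both regimes define
$$h_2=h_*\wedge1,\qquad h_1=(h_*\vee\rho^{2/(d+2)})\wedge1,\qquad h_0=h_1\vee n^{-1/(2d+2)} .$$

**Theorem 5.1.** *Let $L$ be sufficiently large in terms of $d$, and suppose $n+N\ge Cp\log^2n$. In either regime, for each choice of $U$ and for $i=0,1,2$,*
$$\mathcal R(\mu,\mathcal P_i)\asymp n^{-1/2}+h_i^{d+1},\qquad \mathcal R(\tau,\mathcal P_i)\asymp h_i^{d}.$$
*When $h_i\le c$, these rates are attained by (2.2) or (3.1) with bandwidth $Ch_i$. The lower bounds hold for every $N$, even if the law of $(T,X)$ is revealed.*

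**Table 1.** Necessary and sufficient conditions implied by Theorem 5.1. The known-index rate for $\tau$ is $n^{-d/(2d+1)}$.

| Regime | Class | Root-$n$ rate for $\mu$ | Known-index rate for $\tau$ | Consistency |
|---|---|---|---|---|
| Dense | $\mathcal P_2$ | $p\lesssim n^{d/(d+1)}\log n$ | $p\lesssim n^{(2d-1)/(2d+1)}$ | $p\le n^{1+o(1)}$ |
| Dense | $\mathcal P_1$ | $p\lesssim n^{d/(d+1)}$ | $p\lesssim n^{(2d-2)/(2d+1)}$ | $p\le n^{1+o(1)}$ |
| Dense | $\mathcal P_0$ | $p\lesssim n^{d/(d+1)}$ | never | $p\le n^{1+o(1)}$ |
| Sparse | $\mathcal P_2$ | $q\log p\lesssim n^{(2d+1)/(4d+4)}$ | $q\log p\lesssim n^{(2d-1)/(4d+2)}$ | $q\log p=o(n)$ |
| Sparse | $\mathcal P_1$ | $q\log p\lesssim n^{d/(2d+2)}$ | $q\log p\lesssim n^{(d-1)/(2d+1)}$ | $q\log p=o(n)$ |
| Sparse | $\mathcal P_0$ | $q\log p\lesssim n^{d/(2d+2)}$ | never | $q\log p=o(n)$ |

**Remark 5.1 (Learning the effect without the index).** For fixed $\epsilon>0$ and $n^{(2d-1)/(2d+1)+\epsilon}\le p\le n^2$, equation (5.1) gives
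$$h_*\asymp\{\log(1+p/n)/\log n\}^{1/2}.$$
When $p\asymp n$, the two rates are therefore $(\log n)^{-(d+1)/2}$ and $(\log n)^{-d/2}$. Both still vanish for $p=n(\log n)^a$ with any fixed $a>0$. In those dimensions no estimator has nonvanishing correlation with the index uniformly over the class.

**Remark 5.2 (Comparison with Chakrabortty and Dai).** With $\alpha_n=q(\log p/n)^{1/2}$, their bound reaches the known-index rate only for $q^2\log p\lesssim n^{1/(2d+1)}$, up to logarithms. For $\tau$ over $\mathcal P_1$, Theorem 5.1 shows that the linear term in the index error can be removed. The term $\alpha_n^2/h^2$ can be reduced to $\rho^2/h^2$, and the resulting rate cannot be improved. The two results are not nested: theirs is uniform in $x$, allows several indices, and uses coordinatewise conditions.

**Corollary 5.1.** *Let $X\sim N(0,I_p)$, $|Y|\le1$ and $E(Y\mid X)=g(u^\top X)$ for an unknown unit vector $u$. Suppose the first $d$ derivatives of $g$ are bounded by a large constant and $Eg'(u^\top X)\ge1/10$. For every $p\ge2$, the minimax rate for $g(0)$ from $n$ observations is $(h_*\wedge1)^d$, with $h_*$ given by (5.1).*

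## 6. Concluding discussion

An unknown index limits the resolution at which treatment effects can be studied, and Theorem 5.1 identifies that resolution. Once the propensity score is accurate and order $p\log^2n$ covariate records are available, further unlabeled data cannot improve the worst-case rates.

Our results concern one least squares index, a fixed cutoff, and known $d$ and $L$. We have not determined the rates for sparsity between $\sqrt p$ and $p$, for several indices, or under uniform loss. Theorem 2.1 applies to other indices whenever a first stage satisfying Assumption 2.1 is available.

## Appendix A. Technical details

### A.1. Preliminary lemma

We use standard sub-Gaussian facts (Vershynin, 2018). For $r\ge1$,
$$\|v^\top X\|_r\le C\sqrt r\,\|v\|,\qquad \big\|\,\|X\|\,\big\|_r\le C\sqrt{p+r}.\tag{A.1}$$
Also $\|\beta\|\le C$, the variables $\hat U,\hat W$ are bounded, and $\|\hat U-U\|_2+\|\hat W-W\|_2\le Cs_N$. Bernstein's inequality for band-limited functions gives, with $C$ independent of $k$,
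$$\|G^{(k)}\|_\infty\le Ch^{-k}\quad(k\ge0),\qquad \int|G^{(k)}|\le Ch^{1-k}\quad(k\ge1-j).\tag{A.2}$$

**Lemma A.1.** *Let $\|b-\beta\|\le Ch^{3/2}$, $\|v\|=1$, $r\ge1$ and $k\ge1-j$. Over $\mathcal P_0$,*
$$E[\{1+(v^\top X)^2\}|G^{(k)}(b^\top X)|]\le Ch^{1-k},\qquad \|G^{(k)}(b^\top X)\|_r\le Ch^{1/r-k}.$$
*Consequently,*
$$\|G(b^\top X)\|_2\le Ch^{j/2},\quad\|\nabla\Psi(b)\|\le C,\quad\|\nabla^2\Psi(b)\|\le C/h,\quad\|\nabla^3\Psi(b)\|\le Ch^{-9/4}.$$
*Over $\mathcal P_1$, $\|\gamma\|\le Ch^j$. Over $\mathcal P_2$, $\|H\|\le C$.*

*Proof.* The event $|(b-\beta)^\top X|>h$ has probability at most $2e^{-c/h}$. By (A.2) and Cauchy–Schwarz it contributes at most $Ch^{1-k}$. Outside it,
$$|G^{(k)}(b^\top X)|\le|G^{(k)}(S)|+\int_{-h}^h|G^{(k+1)}(S+t)|\,dt .$$
Assumption 1.2(2) and (A.2) now give the first bound. Interpolating with the supremum bound gives the second. For the third derivative, use Hölder's inequality with $r=4/3$.

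If $\chi_k$ is Lipschitz near zero, its global boundedness gives $|\chi_k(s)-\chi_k(0)|\le C|s|$ for all $s$. We have $v^\top\gamma=\int\chi_1G'$ and $v^\top Hv=\int\chi_2G''$. Since $\int G_1'=\int G''=0$, subtracting $\chi_k(0)$ proves the last two claims. ∎

### A.2. Proof of Theorem 2.1

Condition on a pilot satisfying Assumption 2.1. Write $E_Z$ for expectation over a new observation and $\lambda=p/(nh^2)$. Note that $s_N+\|b-\beta\|\le Cn^{-1/2}\le Ch^{5/2}$.

**Step 1: an orthogonal expansion.** Let $Q_x$ be the Taylor polynomial of $G$ of degree $D$ at $b_0^\top x$, and put $g_k(x)=Q_x^{(k)}(b^\top x)$. Then
$$\hat G=g_0+\sum_{k=1}^DN_k,\qquad N_k(x)=\frac{g_k(x)}{k!}\binom Mk^{-1}\sum_{|I|=k}\prod_{l\in I}(B_l-b)^\top x .$$
Indeed, both sides are symmetric and multi-affine in $(B_l^\top x)_{l\le M}$, and both equal $Q_x$ on the diagonal. Such a polynomial is determined by its diagonal.

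The $N_k$ are centered and mutually uncorrelated. Because $M=2D$,
$$E\{N_k(x)N_k(x')\}=c_k\,g_k(x)g_k(x')(x^\top\Gamma x')^k,\qquad c_k=\frac{M^k}{(k!)^2\binom Mk}\le\frac{2^k}{k!}.\tag{A.3}$$

**Step 2: the coefficients.** Put $R_k=g_k(X)-G^{(k)}(b^\top X)$ and $l=D+1-k$. Taylor's theorem, (A.1) and (A.2) give
$$\|R_k\|_4\le Ch^{-k}\Big(\frac{C\|b-b_0\|^2}{h^2l}\Big)^{l/2}\le Ch^{-k}(e^{-4}D/l)^{l/2},$$
where the last inequality holds for large $A$. Since $(D/l)^l\le e^D$ and $D\ge(d+1)\log(1/h)$,
$$\|R_k\|_4\le C(e^2/h)^kh^{d+1}.\tag{A.4}$$
Lemma A.1 therefore gives
$$\|g_k(X)\|_r\le(C/h)^kh^{1/r}\qquad(k\ge1,\ 1\le r\le4).\tag{A.5}$$

Also $2\le D\le C/h^2$. For an integer $R\ge2D$ and $k\le D$, we have $\binom Rk\ge(R/2)^k/k!$. Taking $R$ to be a large multiple of $h^{-2}$ yields
$$\sum_{k=0}^D\frac{(C\lambda)^k}{k!}\le(1+p/n)^R\le\Lambda .\tag{A.6}$$

**Step 3: sampling error in the fourth fold.** By (A.2) and (A.4), $\|\hat Wg_0-WG(S)\|_2\le Ch^{1/2}$. Hence
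$$(E_n-E_Z)(\hat Wg_0)=(E_n-E)\{WG(S)\}+O_p\{(h/n)^{1/2}\}.$$
Apply Hölder's inequality with exponent $r'=\log(e^2/h)$ on $\|X\|^{2k}$. By (A.1) and (A.5),
$$E\{g_k(X)^2\|X\|^{2k}\}\le h(C/h)^{2k}(p+kr')^k .$$
We have $(p+kr')^k\le(2p)^k+(2kr')^k$ and $r'/(nh^2)\to0$. Thus (A.3) and (A.6) bound the second moment of $(E_n-E_Z)(\hat W\sum_kN_k)$ by
$$\frac{Ch}n\sum_{k=1}^D\Big\{\frac{(C\lambda)^k}{k!}+\Big(\frac{Cr'}{nh^2}\Big)^k\Big\}\le\frac{Ch\Lambda}n .$$

**Step 4: orders zero and one.** Lemma A.1 and (A.4) give
$$E_Z(\hat Wg_0)=\Psi(\beta)+\gamma^\top(b-\beta)+O\{(nh)^{-1}+s_Nh^{j/2}+h^{d+1}\},$$
and $(nh)^{-1}\le(h/n)^{1/2}$. They also give
$$\|E_Z(\hat WXg_1)-\gamma\|\le C\{h^d+(s_N+\|b-\beta\|)/h\}\le Ch^{1/2}.$$
Therefore $E_Z(\hat WN_1)=\gamma^\top(\bar B-b)+O_p\{(h/n)^{1/2}\}$.

**Step 5: order two.** Let $\tilde H=E_Z(\hat Wg_2XX^\top)$. By (A.2) and (A.4),
$$\|\tilde H-H\|\le C(h^{d-1}+s_Nh^{-2}+\|b-\beta\|h^{-3})\le Ch^{-1/2}.$$
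The variance of $E_Z(\hat WN_2)$ is $c_2\operatorname{tr}(\tilde H\Gamma\tilde H\Gamma)\le C\rho^4(\|H\|^2+h^{-1})$. Here $\rho^4/h=h\lambda/n\le Ch\Lambda/n$.

**Step 6: higher orders.** Let $X'$ be an independent copy of $X$. Conditioning on $X'$ and using (A.1) gives $\|X^\top\Gamma X'\|_{4k}\le Ck\sqrt p/n$. Put $\omega=\sqrt p/(nh^2)\le c$. By (A.3), Hölder's inequality and (A.5),
$$\operatorname{var}\{E_Z(\hat WN_k)\}\le Cc_k\|g_k\|_{4/3}^2\,\|X^\top\Gamma X'\|_{4k}^k\le h^{3/2}(C\omega)^k .$$
The sum over $k\ge3$ is at most
$$Ch^{3/2}\omega^3=C\,\frac hn\,\frac{\lambda^{3/2}}{(nh^5)^{1/2}}\le\frac{Ch\Lambda}n,$$
because $nh^5\ge1$ and $\lambda^{3/2}\le\lambda+\lambda^2$. Steps 3–6 and (2.1) prove the theorem. ∎

### A.3. Proof of Theorem 3.1

Condition on the pilot. Put $e=\beta-b_0$ and $\gamma_0=E\{\hat WXG'(b_0^\top X)\}$. Lemma A.1 applies on the segment from $b_0$ to $\beta$, and gives
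$$\|\gamma_0-\nabla\Psi(b_0)\|\le Cs_N/h,\qquad \|\gamma_0\|\le\|\gamma\|+Ch^{1/2}.$$

Each coordinate of $\hat WXG'(b_0^\top X)$ has second moment at most $C/h$. For $k\ge3$, its $k$th absolute moment is at most $k!(C/h)(C/h^2)^{k-2}$. Since $\log p/n\le\rho^2\le h^3$, Bernstein's inequality shows that all coordinate errors lie below the threshold with probability tending to one. On that event,
$$\|\tilde\gamma\|\le\|\gamma_0\|,\qquad |\tilde\gamma-\gamma_0|_\infty\le C\{\log p/(nh)\}^{1/2}.$$

Now decompose
$$\begin{aligned}\hat\Psi-\Psi(\beta)={}&[E_n\{\hat WG(b_0^\top X)\}-\Psi(b_0)]+\tilde\gamma^\top(\bar B-\beta)+\{\gamma_0-\nabla\Psi(b_0)\}^\top e\\&+(\tilde\gamma-\gamma_0)^\top e-\{\Psi(\beta)-\Psi(b_0)-\nabla\Psi(b_0)^\top e\}.\end{aligned}$$
The first three terms are $O_p\{n^{-1/2}(h^{j/2}+\|\gamma\|)\}$, using the independence of $\tilde\gamma$ and $\bar B$. The fourth is at most $C\rho^2h^{-1/2}$ in absolute value, by Assumption 3.1. The fifth is at most $C\rho^2(\|H\|+\rho h^{-9/4})$, by Lemma A.1. Since $\rho\le h^{7/4}$, equation (2.1) completes the proof. ∎

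### A.4. Proof of Proposition 4.1

With probability tending to one, sub-Gaussian concentration gives
$$\|\hat\Sigma_0-\Sigma\|\le C\Big(\frac{p+\log n}{n+N}\Big)^{1/2}\le\frac1{2L},\qquad\|\hat z_0-\Sigma\beta\|\le C\Big(\frac{p+\log n}n\Big)^{1/2}.$$
This proves the dense pilot bound for $p\le n$. For $p>n$, use $\|\beta\|\le C$.

In the sparse regime, Bernstein's inequality shows that $\beta$ is feasible with probability tending to one. Then $e=\beta-b_0$ satisfies $|e|_1\le2\sqrt q\|e\|$ and $e^\top\hat\Sigma_0e\le C(\log p/n)^{1/2}|e|_1$. This gives Assumption 3.1. It also gives Assumption 2.1(1), since $\rho^2\le C\theta$.

Condition on the pilot and drop the block subscript. Let $\bar A=I-\Sigma/L$, so $\|\bar A\|\le1-L^{-2}$. Then $E\hat\Omega=\Sigma^{-1}(I-\bar A^J)$ with $\|\bar A^J\|\le1/n$. Also
$$z:=E\hat z=\Sigma(\beta-b_0)+E\{X(\hat U-U)\}.$$
It follows that $\|b-\beta\|\le C(n^{-1}+s_N)$.

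For fixed $v,w$, we have $E\{v^\top(A_t-\bar A)w\}^2\le C\|v\|^2\|w\|^2/n_0$. Our hypothesis makes $n_0/(p+\log n)$ large. Hence $E\|A_tw\|^2\le\varrho^2\|w\|^2$ for a constant $\varrho\in(\|\bar A\|,1)$. The identity
$$A_t\cdots A_1-\bar A^t=\sum_{l=1}^t\bar A^{t-l}(A_l-\bar A)A_{l-1}\cdots A_1$$
bounds the standard deviation of $v^\top A_t\cdots A_1w$ by $Ct\varrho^{t-1}\|v\|\|w\|n_0^{-1/2}$. Summing over $t$, and then over coordinate vectors $w$, gives
$$\operatorname{var}(v^\top\hat\Omega w)\le\frac{C\|v\|^2\|w\|^2}{n_0},\qquad E\|(\hat\Omega-E\hat\Omega)^\top v\|^2\le\frac{Cp\|v\|^2}{n_0}.\tag{A.7}$$
Finally, $\hat z$ is independent of $\hat\Omega$ and $\|\operatorname{cov}(\hat z)\|\le CM/n$. For unit $v$,
$$\operatorname{var}(v^\top B_1)\le(CM/n)E\|\hat\Omega^\top v\|^2+C\|z\|^2/n_0\le CM/n .\qquad∎$$

### A.5. Proof of Corollary 2.1

Over $\mathcal P_2$, choose $h$ so that $\lambda=o(\log n)$. Over $\mathcal P_0$, choose it so that $\lambda=o(1)$. In both cases $D=O(\log n)$, $h\Lambda\to0$, and the hypotheses of Theorem 2.1 and Proposition 4.1 hold. By Lemma A.1, $\rho^2\|H\|$ is at most $C\sqrt p/n$ in the first case and $C(\lambda/n)^{1/2}$ in the second. The remainder in Theorem 2.1 is therefore $o_p(n^{-1/2})$. Moreover $\|G_0(S)-I(S\le0)\|_2\le Ch^{1/2}$.

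For the first-stage term, $\|b-\beta\|=o(n^{-1/2})$ and
$$B_l-b=\Sigma^{-1}(\hat z_l-z)+(\hat\Omega_l-\Sigma^{-1})(\hat z_l-z)+(\hat\Omega_l-E\hat\Omega_l)z .$$
Here $(p+\log n)/n_0\to0$. By (A.7), the averages of the last two terms have variance $o(1/n)$ in direction $\gamma$. In the first term, replacing $\hat U-b_0^\top X$ by $U-S$ likewise costs $o_p(n^{-1/2})$.

Rotating the folds and linearizing the ratio gives the expansion. Since $\zeta$ is centered with bounded fourth moment, Lyapunov's theorem applies. ∎

### A.6. Proof of Theorem 5.1: upper bounds

Set $h=C_1h_i$ for a large constant $C_1$. If $h>1/2$, the estimator zero attains the bounds. Otherwise $n^{-1/(2d+1)}\le h\le1/2$.

In the dense regime, (5.1) gives $\log(1+p/n)\le h^2\log n$. Hence $D=O(\log n)$ and $p\le n^{5/4}$. Also $\sqrt p/(nh^2)$ is at most $n^{-1/10}$ if $p\le n$, and at most $Cn^{-3/8}\log n$ if $p>n$. Proposition 4.1 and Theorem 2.1 therefore apply. For large $C_1$,
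$$\Lambda\le(1+p/n)^{1/h_*^2}=nh_*^{2d+1},\qquad\text{so}\qquad \rho^2h^{-1/2}\le C(h\Lambda/n)^{1/2}\le Ch^{d+1}.$$

In the sparse regime, $\rho^2h^{-1/2}\le h^{d+1}$ by the definition of $h_*$. Since $d\ge2$, this implies $\rho\le h^{7/4}$, and Theorem 3.1 applies.

In both regimes $\rho^2\|H\|\le Ch^{d+1}$. Over $\mathcal P_2$ this follows from $\|H\|\le C$. Over the other classes it follows from $\|H\|\le C/h$ and $\rho^2\le h^{d+2}$. Thus
$$\hat\Psi-h^jF_W^{(j)}(0)=O_p\{h^{d+1}+n^{-1/2}(h^{j/2}+\|\gamma\|)\}.$$
For $j=0$ this is the claimed rate. For $j=1$ it is $O_p(h^{d+1})$: over $\mathcal P_1$ use $\|\gamma\|\le Ch$, and over $\mathcal P_0$ use $h^{d+1}\ge n^{-1/2}$. Dividing by $h^j$ and taking ratios finishes the proof. ∎

### A.7. Proof of Theorem 5.1: lower bounds

Take $\pi=\hat\pi=1/2$. Let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have conditional mean $m(X)$. If $U=U_0$, exchange the two arms. Reveal the nonzero potential outcome for all $n$ labeled units.

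In each construction the law of $X$ is fixed and $\Sigma=I$, so unlabeled data carry no information. By Le Cam's argument, it suffices to find two mixtures within total variation $1/4$ on which the target takes separated values.

Let $\varphi$ be the standard normal density and $\kappa=e^{-1/2}/4$. Let $\phi$ be a fixed smooth function supported in $[-1/2,1/2]$, with $\phi^{(l)}(0)\ne0$ for $0\le l\le3$. It is scaled by a small constant so that the functions $\xi$ below satisfy $|\xi|\le1$.

Every design below is Gaussian or a mixture of two Gaussians, and in each component the variance of $S$ is bounded above and below. Thus Assumption 1.2(1)–(2) and all conditions with $W=1$ hold for large $L$.

**Step 1: the classical terms.** Let $X\sim N(0,I)$ and $m_0(x)=\frac14\sin x_1$, so that $\beta=\kappa e_1$. Adding $cn^{-1/2}$ to $m_0$ gives the bound $n^{-1/2}$ for $\mu$. Adding an even smooth bump in $x_1$, of width $h=n^{-1/(2d+1)}$ and height $ch^d$, gives the bound $n^{-d/(2d+1)}$ for $\tau$. Both changes preserve $\beta$ and membership of $\mathcal P_2$. Both have total Kullback–Leibler divergence $O(c^2)$.

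**Step 2: the dense term $h_*$.** Again let $X\sim N(0,I)$. For a small constant $a>0$, put
$$k=\lceil\theta/h_*^2\rceil,\qquad h=a(\theta/k)^{1/2}\le ah_* .$$
Then $h\asymp h_*\wedge1$, unless $p<n$ and $\theta<h_*^2$. In that exceptional case (5.1) gives $h_*\asymp n^{-1/(2d+1)}$, and Step 1 suffices.

*The hypotheses.* We use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Define
$$w_l=\binom{2k}{k+l}\Big/\binom{2k}k,\qquad \Xi(z)=h\sum_{|l|\le k}(-1)^lw_l\,\phi(z/h-l),\qquad \xi=\Xi'/\varphi .$$
Since $kh^2\le1/4$, we have $w_l\le e^{-l^2/(2k)}\le e^{-2(lh)^2}$. The bumps have disjoint interiors, so $|\xi|\le1$ and $|\xi^{(l)}|\le Ch^{-l}$ for $l\le d$. For a unit vector $u$ and $\iota\in\{0,1\}$, set
$$m_{\iota,u}(x)=\tfrac14\sin(u^\top x)+\tfrac\iota4h^d\xi(u^\top x).$$
Because $\int z\,\Xi'(z)\,dz=-\int\Xi=0$, the index is $\beta=\kappa u$ under both hypotheses. These are single index models in $\mathcal P_2$. Changing $\iota$ changes $F_V(\kappa z)$ by $h^d\Xi(z)/4$. The values of $\mu$ and $\tau$ do not depend on $u$, and they are separated by $ch^{d+1}$ and $ch^d$.

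*A correlation bound.* Let $Z,Z'$ be standard normal with correlation $r\in(-1,1)$, and put $\psi(z)=E\{\xi(Z')\mid Z=z\}$. Differentiate the Gaussian density, and use that the Hermite polynomial of degree $2k$ has second moment $(2k)!$. This gives $|\psi^{(2k)}|\le\{2kr^2/(1-r^2)\}^k$.

In $E\{\xi(Z)\xi(Z')\}=\int\Xi'\psi$, the alternating sum is a finite difference of $\psi$ of order $2k$ and step $h$. Hence
$$|E\{\xi(Z)\xi(Z')\}|\le Ch\Big(\frac{2kh^2r^2}{1-r^2}\Big)^k.\tag{A.8}$$

*A more informative experiment.* Supply two samples of size $n$, independent given $u$. Sample $\mathcal D_1$ has regression function $\frac12\sin(u^\top x)$, and $\mathcal D_2$ has regression function $\frac\iota2h^d\xi(u^\top x)$. Choosing between them by fair coins reproduces the original sample.

Draw $u$ from the prior $\Pi$ defined by $u=w/\|w\|$, where $w\sim N(e_1,I/n)$. Comparison with $u=e_1$ bounds the mutual information:
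$$I(u;\mathcal D_1)\le CnE\|u-e_1\|^2\le Cn\theta .$$
Let $\ell(u)$ be the posterior density given $\mathcal D_1$, relative to $\Pi$. We have $E(\log\ell)_+\le I(u;\mathcal D_1)+1$ and $n\theta\ge1$. So $\ell(u)\le e^{C_2n\theta}$ with probability at least $0.99$, for an absolute constant $C_2$. Let $\Pi'$ be the posterior restricted to that set, without renormalization.

Fix a unit vector $u'$, and put $r=u^\top u'$. Then $r^2/(1-r^2)=(w^\top u')^2/\|w_\perp\|^2$, where $w_\perp$ is the component of $w$ orthogonal to $u'$. The Gaussian tail bound and Anderson's inequality give
$$P(|w^\top u'|>1+t)\le2e^{-nt^2/2},\qquad P\{n\|w_\perp\|^2\le\epsilon(p-1)\}\le(e\epsilon)^{(p-1)/2}.$$
Consequently, for another absolute constant $C_3$,
$$\sup_{u'}\Pi\{r^2/(1-r^2)>C_3n/p\}\le e^{-(C_2+11)n\theta}.\tag{A.9}$$

*The distance.* The law of $\mathcal D_1$ does not depend on $\iota$, and under $\iota=0$ the law of $\mathcal D_2$ does not depend on $u$. Condition on $\mathcal D_1$ and apply Cauchy–Schwarz. The $L_1$ distance between the two mixtures is at most
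$$0.02+E\Big[\iint\Big\{\big(1+\tfrac14h^{2d}E\{\xi(u^\top X)\xi(u'^\top X)\}\big)^n-1\Big\}\,d\Pi'(u)\,d\Pi'(u')\Big]^{1/2}.$$
Since $nh^{2d}\le n\theta$, the exceptional pairs in (A.9) contribute at most $e^{-10}$ to the double integral.

For the remaining pairs, and for small $a$,
$$\frac{2kh^2r^2}{1-r^2}\le2C_3a^2\min(1,n/p)\le(1+p/n)^{-1/\theta}.$$
By (A.8), $k/\theta\ge h_*^{-2}$ and (5.1), their integrand is at most
$$\exp\{Cnh^{2d+1}(1+p/n)^{-1/h_*^2}\}-1\le\exp(Ca^{2d+1})-1 .$$
For small $a$, the total variation distance is therefore below $1/4$.

**Step 3: the terms caused by insufficiency.** Write $X=(X_1,\tilde X)$ with $\tilde X=\sigma Z$. Here $X_1\sim N(0,1)$, $Z\sim N(0,I_{p-1})$ and $\sigma$ are independent. Now put $\Xi(z)=h\phi(z/h)$, $\xi=\Xi'/\varphi$ and
$$m_v(x)=\tfrac14\{\sin x_1+\sin(v^\top\tilde x)+\xi(x_1)\eta(\tilde x)\}.$$
We compare $v=0$ with $\|v\|=t$ in three cases, where $a>0$ is again small.

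| Case | Class | $\sigma$ | $\eta$ | $t$ | Choice of $h$ |
|---|---|---|---|---|---|
| (a) | $\mathcal P_2$, sparse | $1$ | $\sin(v^\top\tilde x/\sqrt h)$ | $a(\rho\wedge1)$ | $t^2=h^{d+3/2}$ |
| (b) | $\mathcal P_1$ | $0$ or $\sqrt2$, equally likely | $\sigma^2-1$ | $a(\rho\wedge1)$ | $t^2=h^{d+2}$ |
| (c) | $\mathcal P_0$ | $1$ | $\sin\tilde x_1$ | $an^{-1/2}$ | $t=h^{d+1}$ |

In (b), $\sigma$ is almost surely a function of $\tilde X$. In (c), take $v=te_1$. In (a) and (b), give $v$ a uniformly random support of size $q-1$, with entries $\pm t/\sqrt{q-1}$ and independent signs.

*Separation.* Since $E\xi(X_1)=E\eta=0$, the last term of $m_v$ does not affect $\beta$. Gaussian integration by parts gives $S=\kappa(X_1+R)$, where
$$R=e^{1/2}E(\sigma^2e^{-\sigma^2\|v\|^2/2})\,v^\top\tilde X .$$
In particular $\beta$ is $q$-sparse. The last term of $m_v$ contributes
$$Q(z)=\tfrac14E\{\eta\,\Xi(z-R)\}$$
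to $F_V(\kappa z)$, and $Q=0$ when $v=0$. Taylor's theorem gives
$$4Q^{(l)}=-E(\eta R)\,\Xi^{(l+1)}+\tfrac12E(\eta R^2)\,\Xi^{(l+2)}+O(E|\eta R^3|\,h^{-l-2}).$$
In each case exactly one of the two coefficients is nonzero:

- in (a), $E(\eta R)\asymp t^2h^{-1/2}$;
- in (b), $E(\eta R^2)\asymp t^2$;
- in (c), $E(\eta R)\asymp t$.

By the choice of $h$, the leading term has size $h^{d+1-l}$. The remainder is smaller by a factor $O(t/h)=O(h^{3/4})$. So $|Q^{(l)}|\le C$ for $l\le d+1$, while $|Q(0)|\ge ch^{d+1}$ and $|Q'(0)|\ge ch^d$.

The other contributions to $F_V$, and $F_1$ itself, are smooth. They and their derivatives change by $O(t^2)=O(h^{d+3/2})$. Thus Assumption 1.2(3) holds, and for small $a$ the targets are separated by $ch^{d+1}$ and $ch^d$. Their values do not depend on the support or signs of $v$.

*The Lipschitz conditions.* Only the last term of $m_v$ needs checking. For a unit direction $(w_1,\tilde w)$, its contribution to $\chi_k$ is a bounded linear combination of
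$$E\{\eta\,(\tilde w^\top\tilde X)^{k-l}\,\Xi_l(z-R)\},\qquad \Xi_l(z)=z^l\,\Xi'(z),\quad 0\le l\le k .$$
For $l\ge1$, $|\Xi_l'|\le C$ because $\Xi$ is supported in $[-h,h]$.

Consider $l=0$. In (a), $|\eta|\le|v^\top\tilde X|h^{-1/2}$, so the derivative is $O(th^{-3/2})=O(1)$ for $k=1,2$. In (b), $k=1$ and $E(\eta\,\tilde w^\top\tilde X)=0$, so the derivative is $O(t\|\Xi'''\|_\infty)=O(th^{-2})=O(1)$. Both bounds use $d\ge2$.

*The distance.* In (c), the total Kullback–Leibler divergence is at most $Cnt^2=Ca^2$.

For (a) and (b) we use the second moment argument of sparse detection (Ingster, Tsybakov and Verzelen, 2010). Given $(X_1,\sigma)$, the null mean $m_0$ is constant. The difference $m_v-m_0$ is an odd function of $v^\top Z$, with Lipschitz constant at most $1+|\xi(X_1)|h^{-1/2}$. This constant has bounded second moment. The Gaussian maximal correlation and Poincaré inequalities therefore give
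$$\Big|E\,\frac{(m_v-m_0)(m_{v'}-m_0)}{1-m_0^2}\Big|\le C|v^\top v'| .$$
For independent prior draws $v,v'$, put $\Delta=Cn\,v^\top v'$, which is symmetric. The chi-squared divergence is at most
$$Ee^{|\Delta|}-1\le\{2(Ee^{2\Delta}-1)\}^{1/2}.$$
Average over the signs, and compare the hypergeometric overlap of the supports with a binomial variable. This gives
$$\log Ee^{2\Delta}\le\frac{(q-1)^2}{p-1}\Big\{\cosh\Big(\frac{2Cnt^2}{q-1}\Big)-1\Big\}.$$
In the dense regime the right side is $O(a^4)$. In the sparse regime it is at most $2p^{2\nu-1}(p^{4Ca^2}-1)$. Both tend to zero with $a$, uniformly in $p$, so the total variation distance is below $1/4$ for small $a$.

Cases (a), (b) and (c) supply the resolutions $\rho^{4/(2d+3)}\wedge1$, $\rho^{2/(d+2)}\wedge1$ and $n^{-1/(2d+2)}$. Together with Steps 1–2 and the nesting of the classes, this proves all the lower bounds. ∎

### A.8. Proof of Corollary 5.1

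Set $Y(1)=Y$ and $Y(0)=0$, and simulate fair treatment assignments and unlabeled covariates. Then $\beta=Eg'(u^\top X)\,u$ and $\tau=g(0)$. Each $\chi_k$ is a product of a polynomial, a Gaussian density and a rescaling of $g$. The model therefore lies in $\mathcal P_2$ for large $L$, which gives the upper bound.

Steps 1 and 2 of Section A.7 use only models of this kind, with $Eg'=\kappa>1/10$. They give the lower bound. ∎

## References

Abadie, A., Chingos, M. M. and West, M. R. (2018). Endogenous stratification in randomized experiments. *Rev. Econ. Stat.* 100.

Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *J. Mach. Learn. Res.* 18.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* 86.

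Chakrabortty, A. and Dai, G. (2022). A general framework for treatment effect estimation in semi-supervised and high dimensional settings. arXiv:2201.00468.

Chernozhukov, V., Demirer, M., Duflo, E. and Fernández-Val, I. (2025). Generic machine learning inference on heterogeneous treatment effects in randomized experiments, with an application to immunization in India. *Econometrica* 93.

Escanciano, J. C., Jacho-Chávez, D. T. and Lewbel, A. (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. *J. Econometrics* 178.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21.

Hahn, J. and Ridder, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica* 81.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

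Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.* 57.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* 31.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* 40.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* 1738. Springer.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. Preprint.

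Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
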